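# Order-Reduction Abstractions of Stable Linear Systems with Error Bounds That Are Sharp up to Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced-order model is a sound abstraction only if its output error is bounded at every instant, for all admissible initial states and inputs. We determine, up to constant factors, the best such bound that the neglected Hankel singular values can give for asymptotically stable linear time-invariant systems. Let $S_1$ and $S_2$ be the $\ell^1$ and $\ell^2$ norms of the singular values after the $k$th, computed with the initial set attached as an extra input. We construct a stable $k$-dimensional abstraction whose initial-state error is $O(S_1)$ and whose error for inputs of unit amplitude is $O(S_1+\sqrt k\,S_2)$. For inputs of unit $q$-variation, $2\le q\le\infty$, the same abstraction has error $O_q(S_1+k^{1/2-1/q}S_2)$. The constants do not depend on the time horizon, the poles, or the numbers of states, inputs and outputs. For every $k$ and every prescribed upper bound on the neglected singular values, each estimate has a matching worst-case lower bound among linear time-invariant abstractions. The earlier bounds of this type for bounded inputs grow linearly in $k$, and we show that balanced truncation cannot avoid this growth.

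## 1 Introduction

The cost of reachability analysis rises quickly with the number of state variables. A common remedy is to analyze a small abstraction whose outputs stay within a known distance $\delta$ of the true outputs, and to tighten the safety specification by $\delta$. The remedy succeeds only if $\delta$ is small.

Model reduction supplies small models, but its classical guarantees measure the energy of the error and assume a zero initial state. Verification needs the peak of the error, under persistent inputs and over a set of initial states. This paper asks how small the peak can be made with $k$ states, given the Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$. We write
$$S_1=\sum_{j>k}\sigma_j,\qquad S_2=\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}.$$

### 1.1 Related Work

Han and Krogh [2004] estimate the error of a given reduced model by simulation, and Girard and Pappas [2007] bound it by matrix inequalities. Both approaches assess a model after it has been built.

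Tran et al. [2016], our starting point, use balanced truncation. They split the error into a part $e_1$ due to the initial state and a part $e_2$ due to the input. Their Theorems 1 and 2 bound $e_1$ by Lyapunov arguments, without relating it to the neglected singular values. Their Theorem 3 states, for each output,
$$|e_2^i(t)|\le 2\sum_{j>k}(2j-1)\sigma_j\,\|u\|_\infty. \tag{1}$$

Other $L^1$ bounds for balanced truncation appear in [Lam and Anderson 1992]. The best earlier bound known to us that involves only singular values comes from the nuclear-norm estimates of Glover, Curtain and Partington [1988]. For the optimal Hankel-norm approximant it reads
$$|e_2(t)|\le(4k\sigma_{k+1}+2S_1)\|u\|_\infty. \tag{2}$$
Both (1) and (2) contain a term of order $k\sigma_{k+1}$.

Nonzero initial states are treated by Heinkenschloss et al. [2011], Beattie et al. [2017], and Schröder and Voigt [2023]. Their bounds concern the $L^2$ norm of the error. We borrow from Baur et al. [2014] the device of turning an initial state into a constant input.

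**Contributions and Organization.** For asymptotically stable systems with any number of inputs and outputs, we prove:

- (a) an initial-state error bound $O(S_1)$ that is uniform in time;
- (b) for the same abstraction, an input error bound $O(S_1+\sqrt kS_2)$, which falls to $O(S_1)$ for inputs of unit quadratic variation, with the intermediate cases included;
- (c) matching worst-case lower bounds for linear time-invariant abstractions.

Section 2 fixes notation and lists the results that we cite. Section 3 constructs the abstraction and states the bounds. Section 4 applies them to verification, and Section 5 compares them with (1) and (2). The longer proofs are collected in the Appendix.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator norms. The letter $c$ denotes a positive absolute constant, and $c_q$ one that depends only on $q$. Both may change from line to line.

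**Definition 1 (System).** A stable linear time-invariant (LTI) system $M_n$ is given by
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)=Xz,$$
where all matrices are real and $A\in\mathbb R^{n\times n}$ is Hurwitz. Its initial set is contained in $\{Xz:|z|\le1\}$. Inputs are bounded and measurable.

**Definition 2 (Output abstraction, after [Tran et al. 2016]).** An LTI system $(A_r,B_r,C_r)$ with $k$ states is an output abstraction with error $\delta$ if, for each admissible $x(0)$, there is an $x_r(0)$ such that $|y(t)-y_r(t)|\le\delta$ for all admissible inputs and all $t\ge0$.

The reduced initial state is thus chosen before the input. Our construction takes $x_r(0)=X_rz$, and we write $y-y_r=e_1+e_2$, where $e_1$ is linear in $z$ and $e_2$ is linear in $u$.

**Definition 3 (Variation).** Extend $u$ by zero to $t<0$. For $1\le q\le\infty$, let $V_q(u)$ be the supremum, over finite real sequences $t_0<t_1<\cdots$, of the $\ell^q$ norm of $(|u(t_i)-u(t_{i-1})|)_i$. Put
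$$\eta=\eta(q)=\max\{0,\ 1/2-1/q\}.$$

The quantity $V_q(u)$ is nonincreasing in $q$, and $\|u\|_\infty\le V_\infty(u)\le2\|u\|_\infty$, where $\|u\|_\infty=\sup|u|$. The case $q=\infty$ therefore covers all bounded inputs. The reversed input $u^t(\tau)=u(t-\tau)\mathbf 1_{[0,t]}(\tau)$ satisfies $V_q(u^t)\le2V_q(u)$.

**Definition 4 (Responses).** A *response* is a function $g(t)=Ce^{At}B$ with real matrices and $A$ Hurwitz. Its Hankel operator on $L^2(0,\infty)$ is $(\Gamma_gu)(t)=\int_0^\infty g(t+\tau)u(\tau)d\tau$. The singular values of $\Gamma_g$ are $\sigma_j(g)$, and its rank, which equals the minimal state dimension, is the *order* of $g$. The numbers $\sigma_j,S_1,S_2$ of $M_n$ are those of
$$h(t)=Ce^{At}\,[\,B,\ -AX\,].$$
For $X=0$ they are the usual Hankel singular values.

Let $\mathbb C_+$ be the open right half-plane and $\hat u$ the Laplace transform of $u$. The Hardy space $H^2$ on $\mathbb C_+$ is normed by $\|\hat u\|_2=\|u\|_2$. A function is *real* if $f(\bar s)=\overline{f(s)}$.

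For a response $g$, put $G(s)=C(sI+A)^{-1}B$, whose poles lie in $\mathbb C_+$. For $f$ real and holomorphic in $\mathbb C_+$, define
$$(f\star g)(t)=Cf(-A)e^{At}B=\frac1{2\pi\mathrm i}\oint f(s)e^{-st}G(s)\,ds,$$
where the contour surrounds the poles. This operation is linear in $g$, does not raise the order, and satisfies $f_1\star(f_2\star g)=(f_1f_2)\star g$. Moreover,
$$\int_0^\infty v^T\,\Gamma_{f\star g}u\,dt=\frac1{2\pi\mathrm i}\oint f\,\hat v^TG\hat u\,ds. \tag{3}$$

We use four published results.

**(F1)** [Adamjan et al. 1971; Glover 1984]. Let $R$ be a rational matrix function with no pole on the unit circle. Let $s_j$ be the singular values of the form $\frac1{2\pi\mathrm i}\oint v^TRu\,dz$ on the Hardy space of the disc. For each $k\ge0$ there is a rational $F$, real if $R$ is, such that $\|F\|\le s_{k+1}$ on the circle and the form of $R-F$ has rank at most $k$. In the half-plane version, each response $g$ has an approximant $g'$ of order at most $k$ with $\|\Gamma_{g-g'}\|\le\sigma_{k+1}(g)$.

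**(F2)** [Carleson 1962]. If a measure $\mu$ on $\mathbb C_+$ gives mass at most $Kr$ to every disc of radius $r$ centered on the imaginary axis, then $\int|f|^2d\mu\le cK\|f\|_2^2$ for $f\in H^2$. Summing over coordinates extends this to vector functions.

**(F3)** [de Carli Silva et al. 2016, Theorem 3, extending Batson et al. 2012]. For finitely many positive semidefinite $d\times d$ matrices $Z_\alpha$, there are weights $t_\alpha\ge0$, at most $cd$ of them nonzero, with $\sum Z_\alpha\preceq\sum t_\alpha Z_\alpha\preceq2\sum Z_\alpha$.

**(F4)** Van der Corput's lemma [Stein 1993, Chapter VIII]. If $\phi$ is real-valued and smooth, with $|\phi''|\ge\lambda$ on an interval, then $|\int e^{\mathrm i\phi}f|\le c\lambda^{-1/2}(\sup|f|+\int|f'|)$ on that interval.

## 3 Output Abstractions from Weighted Hankel-Norm Reduction

The construction has two parts. A contour around the poles controls how slowly the error can decay. A scalar weight then concentrates the error on a bounded number of scales per deleted state.

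### 3.1 Order Reduction on a Contour

The contour is a variant of the one in [Carleson 1962]. It comes with a function $\zeta$ such that $|\zeta(s)|^2$ dominates the decay time $1/\operatorname{Re}s$.

**Lemma 1.** *Let $A$ be a real Hurwitz $N\times N$ matrix, let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $-A$, and let $b(s)=\prod_j\frac{s-\lambda_j}{s+\bar\lambda_j}$. There is an open set $\Omega$ that contains all $\lambda_j$, is symmetric about the real axis, and has compact closure in $\mathbb C_+$. Its finitely many components are bounded by simple closed polygons that meet at most in corners. There is also a real holomorphic $\zeta:\mathbb C_+\to\mathbb C_+$ such that, with $\gamma=\partial\Omega$:*

- *(a) $|b|\ge1/4$ on $\gamma$;*
- *(b) $\gamma$ has length at most $cr$ in each disc of radius $r$ centered on the imaginary axis;*
- *(c) $|\zeta(s)|^2\operatorname{Re}s\ge1$ on $\gamma$, and $\int_\gamma|\zeta|^2|ds|\le cN$.*

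Hankel-norm approximation on general domains is known from rational approximation theory [Prokhorov 1993]. On this particular domain it loses only a constant factor.

**Lemma 2.** *Let $g$ be a response with state matrix $A$, and let $\gamma$ be as in Lemma 1. There are a response $g_r$ of order at most $k$ and a matrix function $F$ on $\gamma$, with $\|F\|\le c\,\sigma_{k+1}(g)$, such that for every real holomorphic $f$ on $\mathbb C_+$,*
$$\big(f\star(g-g_r)\big)(t)=\frac1{2\pi\mathrm i}\int_\gamma f(s)e^{-st}F(s)\,ds .$$

Dividing by a weight, reducing, and multiplying back is the scheme of Latham and Anderson [1985]. Our task is to choose the weight. Let
$$\chi(\xi)=\frac{2\xi}{1+2\xi}-\frac{\xi}{1+\xi}=\frac{\xi}{(1+\xi)(1+2\xi)} .$$
Since $1/\chi=\xi^{-1}+3+2\xi$, the function $\chi$ maps $\mathbb C_+$ into itself. Also $|\chi(\xi)|\le\min(|\xi|,|\xi|^{-1})$ there, and $\sum_{i\in\mathbb Z}\chi(2^{-i}\xi)=1$ by telescoping.

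Given a real holomorphic $\zeta:\mathbb C_+\to\mathbb C_+$, define, with principal roots,
$$\psi_\alpha(s)=\chi(2^{-i}s)^{1/4}\,\chi(2^{-j}\zeta(s))^{1/4},\qquad\alpha=(i,j)\in\mathbb Z^2 .$$
These functions are real and holomorphic. With locally uniform convergence of the sums, they satisfy
$$|\psi_\alpha|\le1,\qquad|\arg\psi_\alpha|<\pi/4,\qquad\sum_\alpha|\psi_\alpha|\le c,\qquad\sum_\alpha\psi_\alpha^4=1. \tag{4}$$

**Lemma 3.** *For a response $g$ of order $N>k$, there is a nonempty set $\mathcal S\subset\mathbb Z^2$ of at most $c(N-k)$ indices such that $w=\sum_{\alpha\in\mathcal S}\psi_\alpha$ satisfies $\sigma_{k+1}(w^{-1}\star g)\le c\,\sigma_{k+1}(g)$.*

Applying this lemma to groups of singular values of comparable size gives the weight.

**Lemma 4.** *For a response $g$ of order $N>k$, there is a real, holomorphic, zero-free $W$ on $\mathbb C_+$ with $\sigma_{k+1}(W^{-1}\star g)\le c$ and*
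$$|W(s)|\le\theta_i\ \text{ if }2^i\le|s|<2^{i+1},\qquad|W(s)|\le\vartheta_j\ \text{ if }2^j\le|\zeta(s)|<2^{j+1}.$$
*Here $\|\theta\|_{\ell^1}\le cS_1(g)$ and $\|\theta\|_{\ell^2},\|\vartheta\|_{\ell^2}\le cS_2(g)$.*

Appendices A.1–A.4 prove the four lemmas. For $1\le k\le n$, the abstraction $M_k$ is built as follows.

1. By (F1), approximate $h$ by a response $g$ of order $N\le2k$. If $N\le k$, put $h_r=g$ and go to step 4.
2. Take $\gamma$ and $\zeta$ from Lemma 1 for a minimal realization of $g$, and take $W$ from Lemma 4.
3. Apply Lemma 2 to $W^{-1}\star g$ to obtain $g_r$, and put $h_r=W\star g_r$.
4. Write $h_r(t)=C_re^{A_rt}[B_r,\ Y_r]$ with $A_r\in\mathbb R^{k\times k}$ Hurwitz, adding decoupled states if necessary. Put $X_r=-A_r^{-1}Y_r$.

### 3.2 Bounding the Errors $e_1$ and $e_2$

We begin with the error caused by the initial state.

**Theorem 1.** *For every stable LTI system $M_n$ and every $1\le k\le n$, the abstraction $M_k$ satisfies*
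$$|e_1(t)|\le c\,S_1\,|z|\qquad\text{for all }t\ge0 .$$

The next theorem treats the error caused by the input. The abstraction does not depend on $q$.

**Theorem 2.** *For the same abstraction, every $1\le q\le\infty$ and all $t\ge0$,*
$$|e_2(t)|\le c_q\big(S_1+k^{\eta(q)}S_2\big)V_q(u).$$
*In particular, $|e_2(t)|\le c(S_1+\sqrt k\,S_2)\|u\|_\infty$ and $|e_2(t)|\le cS_1V_2(u)$.*

Appendix A.5 proves both theorems.

**Remark 1.** A piecewise constant input of unit amplitude with $L$ switches has $V_2(u)\le2\sqrt{L+1}$. Its error is therefore at most $c\sqrt{L+1}\,S_1$, whatever the switching times and the value of $k$.

**Remark 2.** The columns $-AX$ can increase the singular values. As in [Beattie et al. 2017], one may instead reduce the input part and the initial-state part separately. The two orders then add, and each theorem involves only the singular values of its own part.

### 3.3 Sharpness of the Error Bounds

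**Theorem 3.** *Let $k\ge1$ and $\tau_1\ge\dots\ge\tau_d>0$. Among stable single-output systems with $n=k+d$ and $\sigma_{k+j}\le\tau_j$ for all $j$, the following exist.*

- *(a) There is a system with $B=0$ and a single initial state $X$ for which every $k$-dimensional LTI output abstraction has $\delta\ge\|\tau\|_1/3$.*
- *(b) For each $1\le q\le\infty$, there is a single-input system with $X=0$ for which every $k$-dimensional LTI output abstraction for the inputs $V_q(u)\le1$ has $\delta\ge c\,(\|\tau\|_1+k^{\eta(q)}\|\tau\|_2)$.*

*The abstractions are not assumed to be stable.*

Theorem 2 could not have been obtained by a better analysis of balanced truncation.

**Proposition 1.** *For each $k\ge1$ there is a stable single-input single-output system with $n=k+1$ whose balanced truncation to order $k$ satisfies $\sup\{|e_2(t)|:t\ge0,\ \|u\|_\infty\le1\}\ge4k\sigma_{k+1}>0$.*

The proofs are in Appendices A.6 and A.7. The latter also shows that the numerical constant in (1) is too small when $n=2$ and $k=1$, so we compare only with its order of growth.

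## 4 Safety Verification with the Abstraction

**Corollary 1.** *Let $M_n$ be stable, let the admissible inputs satisfy $V_q(u)\le V$, and put*
$$\delta=cS_1+c_q(S_1+k^{\eta(q)}S_2)V$$
*with the constants of Theorems 1 and 2. Give $M_k$ the initial states $X_rz$ for which $|z|\le1$ and $Xz$ is admissible. If all outputs of $M_k$ are farther than $\delta$ from the unsafe set, then $M_n$ is safe. This test succeeds whenever all outputs of $M_n$ are farther than $2\delta$ from the unsafe set.*

*Proof.* Trajectories with the same $z$ and $u$ have outputs within $\delta$ of each other. Both claims follow from the triangle inequality. ∎

The corollary also covers the periodically switched systems of [Tran et al. 2016], provided that every mode is stable. In that class, each switch resets the state into the initial set of the new mode. Reduce each mode separately and reset the reduced state to the corresponding $X_rz$. Restarting the input at a switching time at most doubles $V_q$, so the bound for the active mode holds with $2V$ in place of $V$.

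## 5 Comparison of the Error Bounds

The table omits constant factors, and its first four rows take $X=0$. The last column assumes a geometric tail, $\sigma_{k+j}\le2^{1-j}\sigma_{k+1}$.

| Result | Signals | Bound | Geometric tail |
|---|---|---|---|
| Bound (1) | $\Vert u\Vert_\infty\le1$ | $\sum_{j>k}j\sigma_j$ | $k\sigma_{k+1}$ |
| Bound (2) | $\Vert u\Vert_\infty\le1$ | $S_1+k\sigma_{k+1}$ | $k\sigma_{k+1}$ |
| Theorem 2 | $\Vert u\Vert_\infty\le1$ | $S_1+\sqrt kS_2$ | $\sqrt k\,\sigma_{k+1}$ |
| Theorem 2 | $V_2(u)\le1$ | $S_1$ | $\sigma_{k+1}$ |
| Theorem 1 | $\vert z\vert\le1$ | $S_1$ | $\sigma_{k+1}$ |

Since $\sum_{j>k}j\sigma_j\ge kS_1$, Theorem 2 always gains a factor of order at least $\sqrt k$ over (1). Since $\sqrt kS_2\le\sqrt{k\sigma_{k+1}S_1}\le(k\sigma_{k+1}+S_1)/2$, it is never worse than (2) by more than a constant factor.

## 6 Conclusion and Future Work

For stable LTI systems, we have found the worst-case error of the best $k$-dimensional LTI abstraction in terms of the neglected Hankel singular values, up to constants. A single abstraction attains it for initial states and for every class of inputs of bounded $q$-variation.

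We have not evaluated the constants or the cost of the construction, which uses conformal maps. A verification tool would need explicit constants, or a direct evaluation of the error of the resulting model. A simpler state-space construction, and an extension to switching without resets, remain to be found.

## Appendix: Proofs

### A.1 Proof of Lemma 1

For a closed dyadic interval $I\subset\mathbb R$, define the tile $T_I=[|I|/2,|I|]+\mathrm iI$ and the box $R_I=[0,|I|]+\mathrm iI$. The tiles cover $\mathbb C_+$. Call $I$ *bad* if $|b|<1/4$ somewhere on $T_I$.

*Counting bad intervals.* We have $|b|=1$ on the imaginary axis, and $b$ covers the unit disc $N$ times. Hardy's inequality on horizontal rays gives
$$\iint_{\mathbb C_+}\frac{(1-|b|)^2}{(\operatorname{Re}s)^2}\le4\iint_{\mathbb C_+}|b'|^2=4\pi N .$$
Since $|b'(s)|\le1/\operatorname{Re}s$, the inequality $|b(s_0)|<1/4$ implies $|b|<1/2$ on the disc $|s-s_0|\le\operatorname{Re}s_0/5$. Choose one such disc for each bad interval. These discs have bounded overlap, and each contributes at least a constant to the left side. Hence there are at most $cN$ bad intervals.

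*The domain.* Let $\mathcal T$ be the family of dyadic intervals that contain a bad interval. Let $\mathcal R\subset\mathcal T$ consist of the bad intervals and the intervals with both halves in $\mathcal T$. The leaves of the forest $\mathcal T$ are bad, and it has no more branching nodes than leaves. Thus $|\mathcal R|\le cN$.

Let $K_0=\bigcup_{I\in\mathcal R}T_I$. Obtain $K$ by adding the bounded components of the complement of $K_0$, and let $\Omega$ be the interior of $K$. The set $K\subset\mathbb C_+$ is a symmetric finite union of tiles with connected complement. The components of $\Omega$ are therefore simply connected. The boundary of a component cannot touch itself, since a loop in $K$ through the touching corner would separate the complement.

We have $\gamma\subset\partial K_0$. A point with $|b|<1/4$ lies only in bad tiles, so it is interior to $K_0$. This proves (a) and shows that $\lambda_j\in\Omega$.

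*Proof of (b).* Let $\mathcal E$ consist of the intervals $J\notin\mathcal T$ whose parent $J'$ is in $\mathcal T$. They have disjoint interiors. By symmetry both half-lines contain bad intervals, so each interval outside $\mathcal T$ lies in a member of $\mathcal E$.

A point $s\in\partial K_0$ belongs to tiles $T_I$ and $T_L$ with $I\in\mathcal R$ and $L\notin\mathcal R$. If $L\in\mathcal T$, then $L=J'$ for some $J\in\mathcal E$, and $s\in\partial T_{J'}$. Otherwise $L\subset J$ for some $J\in\mathcal E$. Then $T_I$ misses the interior of $R_J$, so $s\in\partial R_J$. Consequently
$$\gamma\subset\bigcup_{J\in\mathcal E}(\partial R_J\cup\partial T_{J'}).$$

Consider the disc with center $\mathrm i\omega$ and radius $r$. If the piece indexed by $J$ meets it and $|J|\le r$, then $J\subset[\omega-3r,\omega+3r]$. These pieces have total length at most $cr$. If $|J|>r$, only $\partial R_J$ can meet the disc. This happens for at most four intervals $J$, and each contributes at most $cr$.

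*Proof of (c).* Let $y_I$ be the midpoint of $I$, and put
$$\zeta(s)=5\sum_{I\in\mathcal R}\frac{|I|^{1/2}}{s+|I|-\mathrm iy_I}.$$
This function is real by symmetry, and each term has positive real part. On $T_I$ we have $\operatorname{Re}\,(s+|I|-\mathrm iy_I)^{-1}\ge1/(3|I|)$. Hence $|\zeta|^2\operatorname{Re}s\ge25/18$ on $K_0$. Furthermore,
$$\|\zeta\|_2^2=25\sum_{I,J\in\mathcal R}\frac{\sqrt{|I||J|}\,(|I|+|J|)}{(|I|+|J|)^2+(y_I-y_J)^2}.$$
For fixed $I$ and $l\ge0$, the intervals $J$ of length $2^l|I|$ contribute at most $c2^{-l/2}$. So $\|\zeta\|_2^2\le c|\mathcal R|\le cN$, and (F2) with (b) gives (c). ∎

### A.2 Proof of Lemma 2

Let $\varphi_\nu$ be Riemann maps from the unit disc onto the components $\Omega_\nu$. Choose them real for symmetric components and conjugate for conjugate pairs. Let $E^2$ be the space of holomorphic vector functions $u$ on $\Omega$ for which each $(u\circ\varphi_\nu)\sqrt{\varphi_\nu'}$ is in the Hardy space of the disc. Its squared norm is $\frac1{2\pi}\int_\gamma|u|^2|ds|$, and Cauchy's theorem holds for products of two such functions [Duren 1970, Chapter 10].

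Write $g=Ce^{At}B$. Define
$$\Phi u=\int_0^\infty e^{At}Bu(t)\,dt\quad(u\in L^2),\qquad\Phi_\gamma u=\frac1{2\pi\mathrm i}\int_\gamma(sI+A)^{-1}Bu(s)\,ds\quad(u\in E^2).$$
Define $\Psi$ and $\Psi_\gamma$ in the same way from $(A^T,C^T)$. The bilinear form of $\Gamma_g$ is $(\Psi v)^T\Phi u$. Because the holomorphic functional calculus is multiplicative,
$$\beta(u,v):=\frac1{2\pi\mathrm i}\int_\gamma v^TGu\,ds=(\Psi_\gamma v)^T\Phi_\gamma u .$$

For $\xi\in\mathbb C^N$, the function $b(s)\xi^T(sI+A)^{-1}B$ lies in $H^2$. By Plancherel's theorem its norm is $\|\xi^T\Phi\|$. Lemma 1(a,b) and (F2) therefore give $\|\xi^T\Phi_\gamma\|\le c\|\xi^T\Phi\|$ for all $\xi$. Equivalently, $\Phi_\gamma=\Phi Z$ for an operator with $\|Z\|\le c$. The same holds for $\Psi_\gamma$. So the $(k+1)$st singular value $\sigma'$ of $\beta$ is at most $c\,\sigma_{k+1}(g)$.

The form $\beta$ is the direct sum of forms $\beta_\nu$ on the components. Let $k_\nu$ count the singular values of $\beta_\nu$ that exceed $\sigma'$, so that $\sum k_\nu\le k$. After the change of variable, $\beta_\nu$ is the disc form of $G\circ\varphi_\nu$. This function is rational up to a bounded holomorphic summand, which does not affect the form.

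Apply (F1) with rank $k_\nu$ to get $F_\nu$, making conjugate choices on conjugate components. Put $F=F_\nu\circ\varphi_\nu^{-1}$ on $\Omega_\nu$ and its boundary. Then $\|F\|\le\sigma'$ on $\gamma$, and the form of $G-F$ has rank at most $k$.

Let $G_r$ be the sum of the principal parts of $G-F$ in $\Omega$. It is real, rational and strictly proper, with poles in $\mathbb C_+$, so it belongs to a response $g_r$. The function $G-F-G_r$ is bounded and holomorphic in $\Omega$. Cauchy's theorem and (3) show that $g_r$ has order at most $k$. Cauchy's theorem also gives the stated formula. ∎

### A.3 Proof of Lemma 3

Take a minimal realization of $g$ and let $\Phi$ be as above. Put
$$\|x\|_{\rm in}=\min\{\|u\|_2:\Phi u=x\},\qquad\|x\|_{\rm out}=\|Ce^{A\cdot}x\|_2 .$$
The numbers $\sigma_j(f\star g)$ are the singular values of $f(-A)$ as a map from the first norm to the second. In particular, there is a subspace $U\subset\mathbb R^N$ of dimension $d=N-k$ on which $\|x\|_{\rm out}\le\sigma\|x\|_{\rm in}$, where $\sigma=\sigma_{k+1}(g)$.

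If $\Phi u=x$ and $f$ is bounded and holomorphic, the input with transform $f\hat u$ reaches $f(-A)x$. We need three inequalities.

First,
$$\|x\|_{\rm in}^2\le c\sum_\alpha\|\psi_\alpha^2(-A)x\|_{\rm in}^2 . \tag{5}$$
To see this, let $u_\alpha$ be the minimal input that reaches $\psi_\alpha^2(-A)x$. By (4), the input with transform $\sum\psi_\alpha^2\hat u_\alpha$ reaches $x$. By Cauchy–Schwarz its squared norm is at most $c\sum\|u_\alpha\|_2^2$.

Second, if $f$ is zero-free and $\sum|f_\alpha|^2\le|f|^2$ on $\mathbb C_+$, then
$$\sum_\alpha\|f_\alpha(-A)x\|_{\rm in}^2\le\|f(-A)x\|_{\rm in}^2 . \tag{6}$$
This follows on multiplying the transform of the minimal input for $f(-A)x$ by each $f_\alpha/f$.

Third, for bounded holomorphic $f$,
$$\|f(-A)x\|_{\rm out}^2\le\int|f(\mathrm i\omega)|^2d\mu_x(\omega),\qquad d\mu_x=|C(\mathrm i\omega I+A)^{-1}x|^2\frac{d\omega}{2\pi}. \tag{7}$$
Indeed, the pairing of $Ce^{At}f(-A)x$ with $v\in L^2$ equals $\frac1{2\pi\mathrm i}\oint f\hat v^TC(sI+A)^{-1}x\,ds$. Move the contour to the imaginary axis and apply Cauchy–Schwarz. By Plancherel's theorem, $\mu_x$ has total mass $\|x\|_{\rm out}^2$.

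Now consider the quadratic forms on $U$ given by
$$P_\alpha(x)=\|\psi_\alpha^2(-A)x\|_{\rm in}^2,\qquad Q_\alpha(x)=\int|\psi_\alpha|\,d\mu_x .$$
Since $U$ is finite-dimensional, (5) holds on $U$ for a finite set of indices, with its constant doubled. Apply (F3) to the corresponding $2d\times2d$ matrices $P_\alpha\oplus Q_\alpha$. This gives weights $t_\alpha$ with support $\mathcal S$ of size at most $cd$ such that, on $U$,
$$\|x\|_{\rm in}^2\le c\sum t_\alpha P_\alpha(x),\qquad\sum t_\alpha Q_\alpha(x)\le c\|x\|_{\rm out}^2 . \tag{8}$$

Put $w=\sum_{\mathcal S}\psi_\alpha$ and $\phi=(\sum t_\alpha\psi_\alpha)^{1/2}$. The bound on the arguments in (4) shows that both are zero-free and that
$$|w\phi|^2\ge2^{-3/2}\sum t_\alpha|\psi_\alpha|^4 .$$
For $x\in U$, let $x'=(w\phi)(-A)x$. By (6) and (8), $\|x\|_{\rm in}\le c\|x'\|_{\rm in}$. By (7) and (8),
$$\|w^{-1}(-A)x'\|_{\rm out}=\|\phi(-A)x\|_{\rm out}\le c\|x\|_{\rm out}\le c\sigma\|x'\|_{\rm in}.$$
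The vectors $x'$ fill a subspace of dimension $N-k$, so the min–max principle proves the lemma. ∎

### A.4 Proof of Lemma 4

Let $\rho\ge2$ be an absolute constant, fixed below. For $l\in\mathbb Z$, let $d_l$ count the indices $j>k$ with $\rho^{l-1}<\sigma_j(g)\le\rho^l$. Put $N_l=N-\sum_{l'\le l}d_{l'}$, so that $\sigma_{N_l+1}(g)\le\rho^l$.

We construct responses $g_l$ of order at most $N_l$ with $\|\Gamma_{g-g_l}\|\le\rho^{l+1}$. For very negative $l$, take $g_l=g$. If $g_{l-1}$ already has order at most $N_l$, take $g_l=g_{l-1}$.

Otherwise call $l$ *active*. We have $\sigma_{N_l+1}(g_{l-1})\le2\rho^l$. Lemma 3 gives a set $\mathcal S_l$ of at most $cd_l$ indices and its weight $w_l$. By (F1),
$$w_l^{-1}\star g_{l-1}=g'+r_l,\qquad\|\Gamma_{r_l}\|\le c_1\rho^l,$$
where $g'$ has order at most $N_l$. Put $g_l=w_l\star g'$. By (3) and (4), the difference $g_{l-1}-g_l=w_l\star r_l$ has Hankel norm at most $c_2\rho^l$. The constants $c_1,c_2$ do not depend on $\rho$, so the choice $\rho=2+c_2$ closes the induction.

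Only finitely many levels are active, and at least one is. The final response $g_*$ has order at most $k$, and $g-g_*=\sum w_l\star r_l$, with sums taken over active levels. Define
$$W=\sum_l\rho^lw_l,\qquad f_l=\rho^lw_l/W .$$
By (4), these functions are zero-free and $\sum|f_l|\le\sqrt2$. By (3), the form of $W^{-1}\star(g-g_*)=\sum f_l\star(\rho^{-l}r_l)$ is bounded in modulus by
$$c_1\sum_l\|f_l^{1/2}\hat u\|_2\,\|f_l^{1/2}\hat v\|_2\le\sqrt2\,c_1\|u\|_2\|v\|_2 .$$
Hence $\sigma_{k+1}(W^{-1}\star g)\le\sqrt2c_1$.

Let $\mathcal I_l$ be the projection of $\mathcal S_l$ onto its first coordinate, and let $a=\sum_l\rho^l\mathbf 1_{\mathcal I_l}$. For $2^i\le|s|<2^{i+1}$, summing first over the second coordinate gives
$$|W(s)|\le\theta_i:=c\sum_{i'}2^{-|i-i'|/4}a_{i'} .$$
We have $\|a\|_{\ell^1}\le c\sum\rho^ld_l\le cS_1(g)$. A sum of distinct powers of $\rho$ is at most twice its largest term, so also $\|a\|_{\ell^2}^2\le c\sum\rho^{2l}d_l\le cS_2(g)^2$. Young's inequality gives the bounds on $\theta$. Projecting onto the second coordinate gives $\vartheta$ in the same way. ∎

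### A.5 Proof of Theorems 1 and 2

Let $e=h-h_r$. Direct integration gives
$$e_1(t)=\int_t^\infty e(\tau)\binom0z\,d\tau,\qquad e_2(t)=\int_0^\infty e(\tau)\binom{u^t(\tau)}0\,d\tau .$$
Since $V_2(z\mathbf 1_{(t,\infty)})=|z|$ and $S_2\le S_1$, both theorems follow from
$$\Big|\int_0^\infty eu\,dt\Big|\le c_q(S_1+k^\eta S_2)V_q(u), \tag{9}$$
where $u$ now takes values in the enlarged input space.

*The preliminary reduction.* This step uses the argument behind (2). For any response $r$, putting $\tau=t$ in the Schmidt expansion of $r(t+\tau)$ gives $\int\|r\|\le2\sum\sigma_j(r)$. We have $\sigma_j(h-g)\le\sigma_{2k+1}$ for all $j$, and $\sigma_j(h-g)\le\sigma_{j-2k}$ for $j>2k$. Therefore
$$\int_0^\infty\|h-g\|\,dt\le8k\sigma_{2k+1}+2\sum_{j>2k}\sigma_j\le8S_1 .$$
This proves (9) if $N\le k$, so assume $N>k$.

For $j\le2k$ we have $\sigma_j(g)\le\sigma_j+\sigma_{2k+1}\le2\sigma_j$. Thus $S_1(g)\le2S_1$ and $S_2(g)\le2S_2$. Lemmas 2 and 4 give
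$$\Big|\int_0^\infty(g-h_r)u\,dt\Big|\le cJ(u),\qquad J(u):=\int_\gamma|W||\hat u|\,|ds| .$$
We estimate the seminorm $J$ in two ways.

*Splitting by frequency.* For $a>0$, let $\omega_a(u)=\sqrt a\,\|\frac s{s+a}\hat u\|_2$. If $a\le|s|<2a$, then $|\frac a{s+a}|\,|\frac s{s+a}|\ge1/9$. Also $\|\frac a{s+a}\|_2=\sqrt{a/2}$. Cauchy–Schwarz and (F2) give
$$J(u)\le c\sum_i\theta_i\,\omega_{2^i}(u). \tag{10}$$
Suppose that $\|u-u(\cdot-\tau)\|_2\le K\sqrt\tau$ for all $\tau>0$. The identity $\frac s{s+a}=\int_0^\infty(1-e^{-s\tau})ae^{-a\tau}d\tau$ then gives $\omega_a(u)\le K$, and so
$$J(u)\le cS_1K. \tag{11}$$

*Splitting by decay time.* This step adapts the dilation argument for Schäffer's inequality in [Nikolski 2006]. Suppose that $\int_0^T|u|^2\le K^2T$ for all $T$. Let $\gamma_j$ be the part of $\gamma$ where $2^j\le|\zeta|<2^{j+1}$, and let $|\gamma_j|$ be its length.

Put $\varepsilon=4^{-j}/8$. By Lemma 1(c), $\operatorname{Re}s\ge2\varepsilon$ on $\gamma_j$. The translate $\gamma_j-\varepsilon$ satisfies Lemma 1(b) with twice the constant, because only discs of radius at least $\varepsilon$ meet it. Moreover, $\|\hat u(\cdot+\varepsilon)\|_2^2\le K^2/(2\varepsilon)$. By (F2), $\int_{\gamma_j}|\hat u|^2|ds|\le c4^jK^2$. Hence
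$$J(u)\le cK\sum_j\vartheta_j(4^j|\gamma_j|)^{1/2}\le cK\|\vartheta\|_{\ell^2}\Big(\int_\gamma|\zeta|^2|ds|\Big)^{1/2}\le c\sqrt k\,S_2K. \tag{12}$$

*The cases $q=\infty$ and $q\le2$.* For $q=\infty$, apply (12) with $K=\|u\|_\infty$. For $q\le2$, apply (11), using
$$\|u-u(\cdot-\tau)\|_2^2=\int_0^\tau\sum_{l\in\mathbb Z}|u(t+l\tau)-u(t+(l-1)\tau)|^2dt\le\tau V_2(u)^2 .$$

*The case $2<q<\infty$.* Normalize $V_q(u)=1$. Let $v_l$ be the $q$-variation of $u$ on $I_l=[2^l,2^{l+1}]$, so that $\sum_{l\in\mathbb Z}v_l^q\le1$. Let $m_l$ be the least integer $m\ge0$ with $2^m\ge kv_l^q$. Only finitely many $m_l$ are positive. If $I_l$ is cut into $2^m$ equal cells, Hölder's inequality gives
$$\sum_{\rm cells}(\operatorname{osc}u)^2\le2^{2m\eta}v_l^2 . \tag{13}$$

Write $u=u_0+u_1+u_2$. Here $u_0$ is the piecewise linear interpolant of $u$ at the points $2^l$, and $u_0+u_1$ is the interpolant obtained by cutting each $I_l$ into $2^{m_l}$ equal cells.

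We have $|u_0|\le1$ and $|u_0'(t)|\le2/t$. Splitting the integral at $t=2\tau$ shows that $\|u_0-u_0(\cdot-\tau)\|_2^2\le c\tau$. By (11), $J(u_0)\le cS_1$.

On each cell, $|u_2|$ is at most the oscillation of $u$. By (13),
$$\int_{I_l}|u_2|^2\le2^l\,2^{-2m_l/q}v_l^2\le2^lk^{-2/q}.$$
By (12), $J(u_2)\le ck^\eta S_2$.

Finally, each bisection of a cell adds to the interpolant a hat function supported on that cell, of height at most the oscillation there. So $u_1$ is a finite sum of hats. Let $f_\nu$ be the sum of the hats of width $2^{-\nu}$, and let $\kappa_\nu^2$ be the sum of their squared heights. By (13),
$$\sum_\nu\kappa_\nu^2\le\sum_l\sum_{0\le m<m_l}2^{2m\eta}v_l^2\le c_q\sum_l(kv_l^q)^{2\eta}v_l^2\le c_qk^{2\eta}.$$
Hats of equal width do not overlap. Thus $\|f_\nu\|_2\le2^{-\nu/2}\kappa_\nu$ and $\|f_\nu'\|_2\le2^{1+\nu/2}\kappa_\nu$, and
$$\omega_{2^i}(f_\nu)\le\min\{2^{i/2}\|f_\nu\|_2,\ 2^{-i/2}\|f_\nu'\|_2\}\le2\cdot2^{-|i-\nu|/2}\kappa_\nu .$$
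By (10), $J(u_1)\le c\|\theta\|_{\ell^2}\|\kappa\|_{\ell^2}\le c_qk^\eta S_2$. Adding the three estimates proves (9). ∎

### A.6 Proof of Theorem 3

*The systems.* Let $\Lambda>2$ and $\mu_j=2\Lambda^j$. Let $D$ be a monic polynomial of degree $k$ whose roots are negative and different from every $-\mu_j$. Put $b(s)=D(-s)/D(s)$, let $\hat h_0=1/D$, and define
$$f(t)=\sum_{j=1}^d\frac{\tau_j\mu_j}{b(\mu_j)^2}e^{-\mu_jt},\qquad h_M=Mh_0+f .$$
For $M>0$, the response $h_M$ has order $k+d$.

The operator $\Gamma_{h_0}$ is self-adjoint of rank $k$, and its kernel corresponds to $bH^2$. By (3), the compression of $\Gamma_f$ to this kernel is unitarily equivalent to
$$\Gamma_{b^2\star f}=\sum_j\frac{\tau_j}2\langle\cdot,\epsilon_j\rangle\epsilon_j,\qquad\epsilon_j(t)=\sqrt{2\mu_j}\,e^{-\mu_jt}.$$
The $\epsilon_j$ become orthonormal as $\Lambda\to\infty$, so the singular values of this compression tend to $\tau_j/2$.

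For fixed $\Lambda$ and large $M$, the operator $\Gamma_{h_M}$ is the sum of an operator of rank $k$ and its Schur complement on the kernel. The Schur complement tends to the compression as $M\to\infty$. Hence $\sigma_{k+j}(h_M)\le\tau_j$ when first $\Lambda$ and then $M$ is large.

*A compactness claim.* Let $\mathcal K$ be the space of functions with transforms $P/D^2$, where $\deg P<2k$. Let $\phi$ be a scalar response whose transform has denominator $D$ in lowest terms. Let $g_M$ be scalar functions $C_re^{A_rt}B_r$ with arbitrary $A_r\in\mathbb R^{k\times k}$. Suppose that, along a sequence $M\to\infty$, either the functions $g_M-M\phi$ or their primitives from $0$ are uniformly bounded on $[0,\infty)$. We claim that a subsequence of $g_M-M\phi$ converges locally uniformly to an element of $\mathcal K$.

In either case, the rational functions $\hat g_M-M\hat\phi$ are uniformly bounded on $[1,2]$. Write $\hat g_M=P_M/D_M$ with $\deg P_M<\deg D_M=k$ and $\max_{[1,2]}|D_M|=1$. Pass to a subsequence with $D_M\to D_\infty\ne0$. Then $P_M/M\to D_\infty\hat\phi$ on $[1,2]$, so $D_\infty\hat\phi$ is a polynomial. Therefore $D_\infty$ is a nonzero constant multiple of $D$.

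The polynomials $DD_M(\hat g_M-M\hat\phi)$ have degree below $2k$ and are bounded on $[1,2]$, so a further subsequence converges. Inverting the transforms along a fixed circle around all the poles proves the claim.

*Part (a).* Take $D=(s+1)^k$ and write $\bar f(t)=\int_t^\infty f$. As $\Lambda\to\infty$, the functions $\bar f$ stay bounded, $\bar f(0)\to\|\tau\|_1$, and $\bar f(t)\to0$ for each $t>0$. Hence, for large $\Lambda$,
$$\operatorname{dist}_{\sup}(\bar f,\ \mathcal K+\mathbb R)>\|\tau\|_1/3 . \tag{14}$$
Otherwise compactness in the fixed finite-dimensional space $\mathcal K+\mathbb R$ would give a continuous function that is at least $2\|\tau\|_1/3$ at $0$ and at most $\|\tau\|_1/3$ for $t>0$.

Realize $h_M=Ce^{At}B_0$, and take $B=0$ and $X=-A^{-1}B_0$. The output is $M\bar h_0+\bar f$, and the transform of $\bar h_0$ has denominator $D$ in lowest terms. If abstractions with $\delta\le\|\tau\|_1/3$ existed for arbitrarily large $M$, the claim would contradict (14).

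*Part (b).* Now take $B=B_0$ and $X=0$. Comparing the inputs $u$ and $-u$ shows that we may assume $x_r(0)=0$. Suppose that abstractions with a fixed error $\delta$ exist for arbitrarily large $M$. The unit step is admissible, so the claim applies to their impulse responses, with $\phi=h_0$. Let $g\in\mathcal K$ be the limit. For all $t$ and $u$,
$$\Big|\int_0^t(f-g)\Big|\le\delta,\qquad\Big|\int_0^t(f-g)u\Big|\le2\delta V_q(u). \tag{15}$$

For $D=(s+1)^k$, the first inequality and (14) give $\delta>\|\tau\|_1/3$, because $\bar g\in\mathcal K$. This settles $q\le2$. For $q>2$, we give a second choice of $D$ that forces $\delta\ge ck^\eta\|\tau\|_2$. The better of the two systems then proves (b).

The test inputs are a multiscale, continuous-time version of the functions of Szehr and Zarouf [2017]. Let $w(s)=s/(1+s)^3$, and for $m\ge0$ define $v_m$ by
$$\hat v_m(s)=\Big(\frac{s-1}{s+1}\Big)^{2m}w(s).$$
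The Fourier integral for $v_m(t)$ has phase $\omega t-4m\arctan\omega$. On $2^l\le|\omega|\le2^{l+1}$, its second derivative has modulus at least $cm\min(2^l,2^{-3l})$. There the supremum and the variation of $w(\mathrm i\omega)$ are at most $c\min(2^l,2^{-2l})$. For $m\ge1$, (F4) bounds the contribution of this range by $cm^{-1/2}2^{-|l|/2}$. Hence $\|v_m\|_\infty\le c(m+1)^{-1/2}$.

For $v$ in the Sobolev space on $\mathbb R$, we have $V_2(v)\le c(\|v\|_2+\|v'\|_2)$. This follows by summing $|v(t')-v(t)|^2\le c\int_t^{t'}(|v|^2+|v'|^2)$. The Sobolev norm of $v_m$ does not depend on $m$, so
$$V_q(v_m)\le(2\|v_m\|_\infty)^{1-2/q}V_2(v_m)^{2/q}\le c(m+1)^{-\eta}.$$

Put $p_j=\tau_j^2/\|\tau\|_2^2$, and choose integers $k_j\ge\lfloor kp_j\rfloor$ with sum $k$. Define
$$D=\prod_j(s+\Lambda^j)^{k_j},\qquad\beta_j=p_j^{1/q}(k_j+1)^\eta,\qquad\hat u(s)=b(s)^2\sum_j\beta_j\Lambda^{-j}w(\Lambda^{-j}s).$$
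Then $u(t)=\sum\beta_ju_j(\Lambda^jt)$, where $\hat u_j(s)=b(\Lambda^js)^2w(s)$. As $\Lambda\to\infty$, dominated convergence on the imaginary axis gives $u_j\to v_{k_j}$ in the Sobolev norm, and hence in $V_q$.

Each $v_{k_j}$ vanishes at $0$, so it is a Sobolev limit of functions compactly supported in $(0,\infty)$. For large $\Lambda$, the dilates of these functions have disjoint supports, and each increment of their sum involves at most two of them. Since $V_q$ is invariant under dilation,
$$\limsup_{\Lambda\to\infty}V_q(u)\le2\big\|\big(\beta_jV_q(v_{k_j})\big)_j\big\|_{\ell^q}\le c .$$

The transform $\hat u$ vanishes to order $2k_j$ at $\Lambda^j$, so $\int_0^\infty gu=0$ for all $g\in\mathcal K$. Since $w>0$ on the positive axis and $k_j+1\ge kp_j$,
$$\int_0^\infty fu\ge2w(2)\sum_j\tau_j\beta_j\ge\frac4{27}k^\eta\|\tau\|_2\sum_jp_j^{1/2+1/q+\eta}=\frac4{27}k^\eta\|\tau\|_2 .$$
Letting $t\to\infty$ in (15) gives $\delta\ge ck^\eta\|\tau\|_2$. So half of this value is unattainable for all sufficiently large $M$. ∎

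### A.7 Proof of Proposition 1

Let $a_1,\dots,a_k>0$ be distinct. The system $(\operatorname{diag}(-a_j),\mathbf 1,\mathbf 1^T)$ has equal Gramians. An orthogonal change of basis makes it a balanced system $(A_1,\beta,\beta^T)$ with Gramian $\Sigma$. For $\mu>0$, put
$$A=\begin{pmatrix}A_1&\xi\\\xi^T&-\mu\end{pmatrix},\qquad B=C^T=\binom{\sqrt M\beta}{\sqrt{2\mu}},\qquad\xi=-\sqrt{2\mu M}\,(M\Sigma+I)^{-1}\beta .$$
For large $M$, this system is stable and balanced, with Gramian $\operatorname{diag}(M\Sigma,1)$ and $\sigma_{k+1}=1$. By block inversion, its truncation error has the transfer function
$$\hat e(s)=\frac{\big(\sqrt{2\mu}+\sqrt M\beta^T(sI-A_1)^{-1}\xi\big)^2}{s+\mu-\xi^T(sI-A_1)^{-1}\xi}\ \xrightarrow{M\to\infty}\ \frac{2\mu}{s+\mu}\prod_j\Big(\frac{s-a_j}{s+a_j}\Big)^2 .$$
The limit uses $1-\beta^T(sI-A_1)^{-1}\Sigma^{-1}\beta=\det(sI+A_1)/\det(sI-A_1)$, which follows from the Lyapunov equation.

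The worst-case peak error equals $\|e\|_{L^1}$. This is at least the variation of $\hat e$ on $(0,\infty)$, because $|\hat e'(s)|\le\int te^{-st}|e(t)|dt$. Take $a_j=\Lambda^j$ and $\mu=\Lambda^{k+1}$. The limit function vanishes at each $a_j$ and at infinity. Its values at $\Lambda^{j+1/2}$, for $0\le j\le k$, tend to $2$ as $\Lambda\to\infty$. Its variation is thus at least $4k+2-o(1)$, and taking first $\Lambda$ and then $M$ large proves the proposition. ∎

For the remark on (1), take $k=1$ and $a_1=1$, and let $M\to\infty$ and then $\mu\to\infty$. The limit is the Laplace transform of the measure $2\delta_0+8(t-1)e^{-t}dt$, whose total variation is $2+16/\mathrm e>7.8$. Total variation is lower semicontinuous under convergence of Laplace transforms. So the peak error eventually exceeds the value $6$ given by (1).
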